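# A Short Proof of the Accuracy of the Conditional-Expectation Criterion in Approximately Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learning criterion has to predict the generalization error before any output value is observed. For importance-weighted least squares with an approximately correct linear model, Sugiyama (2006) proved that his criterion ALICE predicts the single-trial generalization error at least as accurately as the criterion of Wiens (2000), up to terms of order $o_p(n^{-3})$. His proof first finds the rate at which the two criteria approach each other. In this paper, we give a proof that needs no information about Wiens's criterion. It uses only the law of large numbers, Markov's inequality, and the fact that the mean minimizes the squared error. The hypothesis on the model error and the order of the remainder are unchanged, a fourth-moment requirement disappears, and the conclusion holds against every predictor that does not depend on the output noise.

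**Keywords:** Active Learning, Single-Trial Generalization Error, Conditional Expectation, Misspecification of Models, Importance-Weighted Least Squares.

## 1. Introduction

In *active learning* for regression, the user chooses the distribution of the training input points. When the model is only approximately correct, a mismatch between this distribution and the test distribution biases ordinary least squares. Weighting each example by the ratio of the two densities removes the bias asymptotically (Shimodaira, 2000). It is then natural to choose the training distribution by the variance of the weighted estimator.

Two criteria of this kind are known. The criterion $J_W$ of Wiens (2000) is an asymptotic variance and depends on the design only through its density. The ALICE criterion $J$ of Sugiyama (2006) is the variance given the input points actually drawn. The main theoretical result of the latter paper, its Lemma 4, compares them as predictors of the realized generalization error. With $n$ examples and a model error of magnitude $o_p(n^{-1/4})$, the mean squared error of the prediction based on $J$ exceeds that based on $J_W$ by at most $o_p(n^{-3})$. We give a simpler proof of this result.

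**Comparison with the Best Predictor:** The original proof compares the two criteria with each other, and so it needs the rate of $J-J_W$. We compare ALICE with the best possible predictor, the conditional mean of the generalization error. The ALICE prediction differs from this mean by the bias term $B_W$, so it loses exactly $B_W^2$ to the best predictor. It therefore loses at most $B_W^2$ to any other. Only $B_W$ has to be estimated.

**Sources of the Ingredients:** The optimality of the mean under squared loss is classical. The formulation, the bias/variance decomposition and the order of $B_W$ are in Sugiyama (2006). We reprove the last two, using a second-moment calculation found in Cohen et al. (2013) and Cohen and Migliorati (2017). Our contribution is the observation that these ingredients suffice, so that the asymptotic analysis of $J-J_W$ can be deleted.

**Organization:** Section 2 states the result, and Appendices A and B contain its entire proof. Section 3 compares the argument with earlier ones. Section 4 examines the hypotheses through examples, which the proof does not use. Section 5 concludes.

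## 2. Derivation of the Comparison Theorem

In this section, we fix the setting and state the theorem.

### 2.1 Problem Formulation

We observe $y_i=f(x_i)+\varepsilon_i$ for $i=1,\dots,n$. The input points $x_i\in\mathbb R^d$ are i.i.d. with density $p$. The noise variables $\varepsilon_i$ are i.i.d., independent of the inputs, with mean zero and variance $\sigma^2$. Test inputs have density $q$. Both densities are strictly positive, and we put $w=q/p$. We write $\mathbb E_\varepsilon$ for the expectation over the noise with the inputs held fixed, and $\mathbb E_x$ for the expectation over the inputs.

### 2.2 Approximately Correct Model

Let $\varphi=(\varphi_1,\dots,\varphi_b)^\top$ consist of linearly independent functions in $L^2(q)$. Then

$$U=\int\varphi\varphi^\top q\,dx$$

is positive definite, and we write $\|u\|_U^2=u^\top Uu$. The target function is

$$f=\varphi^\top\alpha^*+\delta r,\qquad\text{where}\quad\int r\varphi\,q\,dx=0,\quad\int r^2q\,dx=1. \tag{1}$$

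As $n\to\infty$, the functions $p,q,\varphi,r$ stay fixed. The scalar $\delta$ may vary with $n$, but does not depend on the noise. We assume

$$K=\int r^2\|\varphi\|^2\,\frac{q^2}{p}\,dx<\infty. \tag{2}$$

This condition is implicit in Sugiyama (2006). It says that $wr\varphi$ has finite variance under $p$, as required when his Appendix A applies the central limit theorem to this vector. Section 4.2 shows that the result is false if the condition is omitted.

### 2.3 Weighted Least Squares and the Two Criteria

Let $X$ be the $n\times b$ matrix with rows $\varphi(x_i)^\top$, let $D=\mathrm{diag}(w(x_1),\dots,w(x_n))$, and let $y=(y_1,\dots,y_n)^\top$. The weighted least-squares estimator is

$$\widehat\alpha=Ly,\qquad L=(X^\top DX)^{-1}X^\top D.$$

The inverse exists with probability tending to one (see Appendix A). We work on this event, which does not affect orders in probability.

By Eq.(1), the generalization error with the constant model error $\delta^2$ subtracted is

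$$G_W=\int(\varphi^\top\widehat\alpha-f)^2q\,dx-\delta^2=\|\widehat\alpha-\alpha^*\|_U^2. \tag{3}$$

ALICE predicts $G_W$ by $\sigma^2J$, and Wiens's method predicts it by $\sigma^2J_W$, where

$$J=\mathrm{tr}(ULL^\top),\qquad J_W=\frac1n\mathrm{tr}(U^{-1}T),\qquad T=\int\varphi\varphi^\top\frac{q^2}{p}\,dx.$$

Whenever $J_W$ is mentioned, $T$ is understood to be finite.

### 2.4 Accuracy of the Conditional-Expectation Criterion

Let $z=(r(x_1),\dots,r(x_n))^\top$, and define the bias term by $B_W=\delta^2\|Lz\|_U^2$. We need one lemma (all proofs are in the appendices).

**Lemma 1** *In the above setting,*

$$\mathbb E_\varepsilon G_W=\sigma^2J+B_W\qquad\text{and}\qquad B_W=O_p(\delta^2n^{-1}).$$

For $\delta=o_p(1)$, this gives $\mathbb E_\varepsilon G_W=\sigma^2J+o_p(n^{-1})$, the relation that motivates ALICE.

Call a real number $\widehat G$ a *predictor* if it does not depend on the noise. It may depend on the input points, and even on the unknown $f$ and $\sigma^2$. Its accuracy is measured by

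$$R(\widehat G)=\mathbb E_\varepsilon(\widehat G-G_W)^2\in[0,\infty].$$

**Theorem 1** *Every predictor $\widehat G$ satisfies*

$$R(\sigma^2J)\le R(\widehat G)+B_W^2,\qquad\text{where } B_W^2=O_p(\delta^4n^{-2}). \tag{4}$$

*In particular, if $\delta=o_p(n^{-1/4})$, then*

$$\mathbb E_\varepsilon(\sigma^2J-G_W)^2\le\mathbb E_\varepsilon(\sigma^2J_W-G_W)^2+o_p(n^{-3}). \tag{5}$$

Eq.(5) is Lemma 4 of Sugiyama (2006), with the ignored terms written out. The inequality in Eq.(4) holds for each $n$ and each design for which $L$ exists, and its remainder is the same for all predictors.

## 3. Relation to Existing Proofs

In this section, we identify which steps have been removed and which have been borrowed.

### 3.1 Proof through Asymptotic Equivalence of the Criteria

The simplest earlier proof that we know of is the original one. With $\Delta=\sigma^2(J_W-J)$, it expands the square, for finite $R$, into

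$$R(\sigma^2J_W)-R(\sigma^2J)=\Delta^2-2\Delta B_W. \tag{6}$$

It then shows that the cross term is $o_p(n^{-3})$ by estimating both factors. The estimate $\Delta=O_p(n^{-3/2})$ is Lemma 3 of that paper, and comes from

$$LL^\top=\tfrac1nU^{-1}TU^{-1}+O_p(n^{-3/2}).$$

This expansion is justified there by a brief appeal to the central limit theorem. Written out, the argument applies that theorem to both $\frac1nX^\top DX$ and $\frac1nX^\top D^2X$, and carries the errors through a matrix inverse and a triple product. It requires the fourth-moment condition

$$\int w^4\|\varphi\|^4p\,dx<\infty. \tag{7}$$

**Comparison with Theorem 1:** Our proof omits this expansion and puts no other estimate in its place. It never examines the limiting behavior of $J$, and it uses neither the definition of $J_W$ nor Eq.(7). In terms of Eq.(6), the cross term need not be small, because the right-hand side equals $(\Delta-B_W)^2-B_W^2$.

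The original proof also identifies the size of the advantage of ALICE, and this information is retained. We have $2|\Delta|B_W\le n^{3/2}B_W(\Delta^2+n^{-3})$. For $\delta=o_p(n^{-1/4})$, Lemma 1 gives $n^{3/2}B_W=o_p(1)$, so the difference in Eq.(6) is

$$(1+o_p(1))\,\Delta^2+o_p(n^{-3}).$$

Whenever $\Delta=O_p(n^{-3/2})$, this is the expression $\Delta^2+o_p(n^{-3})$ obtained there.

### 3.2 Error Bounds for Least-Squares Approximation

Cohen et al. (2013) and Cohen and Migliorati (2017), each in the proof of their Theorem 2, bound the effect of the residual on ordinary and weighted least squares, respectively. They compute the second moment of the empirical correlation between the residual and the basis functions. They control the empirical Gram matrix by a matrix Chernoff bound, under a boundedness assumption. Their subject is the size of the error, rather than how well it can be predicted.

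**Comparison with Lemma 1:** We use the same second-moment calculation, which replaces the remaining use of the central limit theorem in the original proof. Since $b$ is fixed here, the law of large numbers is enough for the Gram matrix, and boundedness is not needed.

## 4. Examples

In this section, we show that removing Eq.(7) enlarges the scope of the result, and that the remaining hypotheses cannot be dropped.

### 4.1 Gaussian Input Densities

**Setting:** In the toy experiment of Sugiyama (2006), $\varphi=(1,x,x^2)^\top$ and $r$ is a cubic polynomial. The densities $q$ and $p$ are Gaussian with mean $0.2$ and standard deviations $0.4$ and $0.4c$, for $c=0.8,0.9,\dots,2.5$.

**Range of Validity:** With $s=(x-0.2)/0.4$, we have

$$w^kp\propto\exp\left(-\frac{s^2}{2}\Big(k-\frac{k-1}{c^2}\Big)\right).$$

Thus $K$ and $T$ are finite exactly when $c^2>1/2$, whereas Eq.(7) holds exactly when $c^2>3/4$. Theorem 1 covers every density in the experiment. The original argument does not apply at $c=0.8$.

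### 4.2 Limits of the Theorem

**Lemma 2** *For each of the following cases, there are an example with $d=b=1$, Gaussian noise and finite $T$, and a constant $\kappa>0$, such that for all large $n$,*

$$R(\sigma^2J)\ge R(\sigma^2J_W)+\kappa n^{-3}$$

*with probability at least $0.1$, both sides being finite:*

*(a) Eq.(2) holds and $\delta=n^{-1/4}$;*

*(b) all assumptions other than Eq.(2) hold and $\delta=o(n^{-1/4})$.*

By (a), the hypothesis $\delta=o_p(n^{-1/4})$ for Eq.(5) cannot be relaxed to $\delta=O(n^{-1/4})$. By (b), no proof of Eq.(5) can dispense with a tail condition such as Eq.(2).

## 5. Conclusions

We proved Sugiyama's comparison theorem from a single estimate, that of the bias term. The argument shows that the theorem does not depend on the asymptotic equivalence of ALICE and Wiens's criterion. It holds because $\sigma^2J$ differs from the optimal predictor by only $B_W$.

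Like the original result, Theorem 1 concerns the accuracy of prediction for a given training density. It does not claim that the design selected by ALICE has the smaller generalization error in every trial.

## Appendix A. Proof of Lemma 1

Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\top$. Since $y=X\alpha^*+\delta z+\varepsilon$ and $LX=I$, Eq.(3) reads $G_W=\|\delta Lz+L\varepsilon\|_U^2$. The vector $\varepsilon$ has mean zero and covariance $\sigma^2I$, so

$$\mathbb E_\varepsilon G_W=\delta^2\|Lz\|_U^2+\sigma^2\mathrm{tr}(ULL^\top)=B_W+\sigma^2J.$$

Next, $Lz=A^{-1}v$, where

$$A=\frac1n\sum_{i=1}^nw(x_i)\varphi(x_i)\varphi(x_i)^\top,\qquad v=\frac1n\sum_{i=1}^nw(x_i)r(x_i)\varphi(x_i).$$

Because $wp=q$, the summands of $A$ have mean $U$. By the law of large numbers, $A\to U$ in probability. Hence $A=\frac1nX^\top DX$ is invertible with probability tending to one, and $A^{-1}=O_p(1)$.

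The summands of $v$ are independent and have mean zero by Eq.(1), so $\mathbb E_x\|v\|^2=K/n$. Markov's inequality gives $\|v\|^2=O_p(n^{-1})$. Therefore $B_W=\delta^2\|A^{-1}v\|_U^2=O_p(\delta^2n^{-1})$. ■

## Appendix B. Proof of Theorem 1

Let $m=\mathbb E_\varepsilon G_W$. Since $G_W-m$ has mean zero, every predictor satisfies

$$R(\widehat G)=R(m)+(\widehat G-m)^2,$$

where both sides are infinite if $G_W$ has infinite variance. By Lemma 1, $m-\sigma^2J=B_W$. Hence

$$R(\sigma^2J)=R(m)+B_W^2\le R(\widehat G)+B_W^2.$$

Lemma 1 also gives $B_W^2=O_p(\delta^4n^{-2})$, which is $o_p(n^{-3})$ when $\delta=o_p(n^{-1/4})$. Taking $\widehat G=\sigma^2J_W$ yields Eq.(5). ■

## Appendix C. Proof of Lemma 2

Take $a=2$ in case (a) and $a=7/4$ in case (b). Let $p$ be the symmetric stable density with characteristic function $e^{-|t|^a}$. This density is strictly positive and has finite absolute moments of every order in $(0,a)$ (Samorodnitsky and Taqqu, 1994, Chapter 1). Denote sample averages by a bar. The characteristic function shows that $n^{1-1/a}\,\overline x$ has the same distribution as $x_1$. Put

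$$\varphi=1,\qquad w(x)=c_1(1+|x|)^{1/3},\qquad q=wp,\qquad r(x)=\frac{c_2x}{w(x)},\qquad\delta=n^{1/4-1/a}.$$

Since $5/3<a$, we can choose $c_1,c_2>0$ so that $\int q\,dx=\int r^2q\,dx=1$. By symmetry, $\int rq\,dx=0$. Since $4/3<a$, we have $\int w^4p\,dx<\infty$, and so $T<\infty$.

For $a=2$, the density $p$ is Gaussian, $K=c_2^2\int x^2p\,dx<\infty$, and $\delta=n^{-1/4}$. For $a=7/4$, we have $\delta=n^{-9/28}=o(n^{-1/4})$.

In both cases $\overline w\to1$ in probability, so

$$n^{3/2}B_W=\big(c_2\,n^{1-1/a}\,\overline x/\overline w\big)^2\longrightarrow c_2^2x_1^2\quad\text{in distribution}.$$

Moreover, $nJ=\overline{w^2}/(\overline w)^2$ and $nJ_W=T$. The central limit theorem and the delta method give

$$n^{3/2}(J_W-J)\longrightarrow N(0,\tau^2)\quad\text{in distribution},$$

where $\tau^2=\mathrm{Var}\big(w(x_1)^2-2Tw(x_1)\big)$. We have $\tau>0$ because the distribution of $w(x_1)$ has no atoms.

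Take Gaussian noise, so that $R$ is finite, with $\sigma>0$ so small that $\Pr(c_2^2x_1^2>2\sigma^2\tau)>0.97$. A standard normal variable lies in $[1,2]$ with probability greater than $0.13$. Therefore, for all large $n$, the inequalities

$$\sigma^2\tau\le n^{3/2}\Delta\le2\sigma^2\tau<n^{3/2}B_W$$

hold together with probability at least $0.13+0.97-1=0.1$. On this event, Eq.(6) gives

$$R(\sigma^2J)-R(\sigma^2J_W)=\Delta(2B_W-\Delta)\ge\Delta^2\ge\sigma^4\tau^2n^{-3},$$

so we may take $\kappa=\sigma^4\tau^2$. ■
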